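\documentclass[11pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypU}{Hypothesis (U)}
\newtheorem*{hypq}{Hypothesis (q)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Vanishing diffusion in the optimal control of a population dynamics
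model with hysteresis:\\ the limit problem and the sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the optimal control of a vegetation--prey--predator system
with hysteresis, in space dimension $N\le 3$, as the diffusivity $\kappa$ of the
controlled vegetation tends to zero. For bounded Lipschitz data we identify the
limit problem, which involves periodic vegetation patterns on the scale
$\sqrt\kappa$. We prove that it has a solution and that the optimal values
converge at the rate $\kappa^{1/4}$, which is sharp in this class of data. The
limit need not be the problem with $\kappa=0$: the two optimal values agree for
all admissible costs if and only if the control has no effect on the state of the
system with $\kappa=0$. When they differ, the gradient of nearly optimal vegetation
has $L^2$-norm of exact order $\kappa^{-1/2}$. Examples show that patterns in fewer
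than $N$ variables do not suffice.
\end{abstract}

{\small\noindent\textbf{Keywords}: optimal control; hysteresis; vanishing
diffusion; relaxation; microstructure; vector balancing.

\medskip\noindent\textbf{2020 Mathematics Subject Classification}: 49J45, 49J20,
35B25, 47J40, 92D25.

\medskip\noindent\textbf{Abbreviated title}: Vanishing diffusion in control with
hysteresis.}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\le3$, be a smooth bounded domain, $T>0$, and
$Q(T):=(0,T)\times\Omega$. The subject of this paper is the behavior as
$\kappa\downarrow0$ of the problem
\begin{equation}
J(\sigma,y,u):=\int_0^T\!\!\int_\Omega q(t,x,\sigma,y,u)\,dx\,dt\to\inf,
\tag{$P_\kappa$}
\end{equation}
in which $\sigma$, $y=(v,w)$, and $u$ are related by
\begin{gather}
\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma+\partial I_y(\sigma)\ni F(\sigma,y)\,u
\quad\text{in }Q(T),\label{1.1}\\
y_t-\Delta y=G(\sigma,y):=\big(h(\sigma,y),g(\sigma,y)\big)\quad\text{in }Q(T),
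\label{1.2}\\
\sigma(0)=\sigma_0,\quad y(0)=y_0\quad\text{in }\Omega,\qquad
\kappa\frac{\partial\sigma}{\partial n}=0,\quad\frac{\partial y}{\partial n}=0
\quad\text{on }(0,T)\times\partial\Omega,\label{1.3}\\
u\in U(t,x,\sigma,y)\quad\text{in }Q(T).\label{1.4}
\end{gather}
Here $I_y$ is the indicator function of the interval $[f_*(y),f^*(y)]$,
$\partial I_y$ is its subdifferential, and the compact sets
$U(t,x,\sigma,y)\subset\R$ may be nonconvex.

The unknowns $\sigma,v,w$ are densities of vegetation, prey, and predator. For
$\kappa=0$, inclusion \eqref{1.1} is a forced hysteresis relation of generalized
stop type \cite{Visintin}, acting separately at each point of the habitat. The
model is due to Aiki and Minchev \cite{AM}, and the control was added in
\cite{TA1}. Timoshin and Chen \cite{TC} compared $(P_\kappa)$, for fixed
$\kappa>0$, with the convexified problem
\begin{equation}
J^{**}(\sigma,y,u):=\int_0^T\!\!\int_\Omega q_U^{**}(t,x,\sigma,y,u)\,dx\,dt\to\inf,
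\tag{$RP_\kappa$}
\end{equation}
where $U$ in \eqref{1.4} is replaced by $\co U$ and $q_U^{**}$ is the convex envelope
in $u$ of the restriction of $q$ to $U$. They proved that $(RP_\kappa)$ has a
solution and that its minimum is the infimum of $(P_\kappa)$.

Vegetation spreads much more slowly than animals do, and the a priori estimates of
\cite{TC} are themselves derived for small $\kappa$. Timoshin and Aiki \cite{TA2}
argue that $\kappa=0$ is the natural choice in forest models, and they obtain
relaxation in that case with the control moved to the prey equation. When the control
acts on the vegetation, the compactness of $\sigma$ on which \cite{TC} rests is
lost as $\kappa\downarrow0$. We ask what becomes of the optimal control problem, and
whether the pure hysteresis model predicts its value.

For bounded Lipschitz data (see Section 2) we obtain the following answers.
\begin{itemize}
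\item The problems converge to a solvable problem $(P_*)$ in which the controller
chooses, at each point of the habitat, a mixture of periodic vegetation patterns.
The attainable prey and predator densities and the attainable costs converge at
the rate $\kappa^{1/4}$ (Theorem \ref{T1}).
\item Whenever the control can influence the state of the pure hysteresis model at
all, there is a cost, independent of $u$, for which the limit value is strictly smaller
than the value at $\kappa=0$. Otherwise the two values agree for all costs
(Theorem \ref{T2}).
\item If the values differ, then nearly optimal vegetation is fragmented: its gradient
has $L^2$-norm of exact order $\kappa^{-1/2}$ (Theorem \ref{T3}).
\item The exponent $1/4$ cannot be increased, and $(P_*)$ cannot be reduced to patterns
in fewer than $N$ variables. For instance, hexagons can be strictly better than
all mixtures of stripes (Theorem \ref{T4}).
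\end{itemize}
The mechanism is that a control varying on the scale $\sqrt\kappa$ keeps the term
$\kappa\Delta\sigma$ of order one. The main obstacle to the sharp rate is that a mixture
can involve infinitely many patterns, whereas each interface between two
patterns has a price. We place a single pattern in each cube of side
$\kappa^{1/4}$. The choices in all cubes are made simultaneously, by means of
Banaszczyk's vector balancing theorem \cite{Ban}, so that their errors cancel in
\eqref{1.2}.

Section 2 contains the hypotheses, the definition of $(P_*)$, and the statements.
Section 3 provides estimates uniform in $\kappa$ and the selection lemma. The
theorems are proved in Section 4.

We close with the nearest earlier work known to us. A vanishing diffusion limit for an
uncontrolled phase field system is studied in \cite{CGKS}, and optimal control of
reaction-diffusion systems with a scalar stop operator in \cite{Munch}.
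For the stationary logistic equation in a box, Mazari and Ruiz-Balet \cite{MR} showed
that the optimal total population stays away from its zero-diffusion value and
that optimal resources fragment; a fragmentation rate is given in \cite{MNP}. These are
precedents, for one equation and one cost, of Theorems \ref{T2} and \ref{T3}. In
\cite{MR} the identification of a limit problem is mentioned as a challenge.
The description of a singular limit by distributions of micropatterns goes back to
Alberti and M\"uller \cite{AlM}. The balance of errors that leads to our exponent
also occurs in multiscale homogenization of Hamilton--Jacobi equations \cite{HJ}.
For the rounding of relaxed distributed controls with finitely many values, see
\cite{MK}.

\section{Notation, hypotheses on the data, and statement of the main results}

We put $H:=L^2(\Omega)$ and write $|\cdot|_\infty$ for supremum norms and $\haus$
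for the Hausdorff distance. On $\Omega$, $\Delta$ is the Neumann Laplacian, and
$\cW:=W^{1,2}(0,T;H)\cap L^2(0,T;D(\Delta))$. The following is assumed throughout;
only the values $\sigma\in[0,1]$ and $|u|\le m$ matter.

\begin{hypH}\leavevmode
\begin{itemize}
\item[\textup{\textbf{(H1)}}] $\lambda\in C^2(\R)$ has bounded first and second
derivatives; $f_*,f^*\in C^2(\R^2)\cap W^{2,\infty}(\R^2)$ and
$0\le f_*\le f^*\le1$;
\item[\textup{\textbf{(H2)}}] $F,h,g$ are bounded and Lipschitz, and
$h(\sigma,0,w)=g(\sigma,v,0)=0$;
\item[\textup{\textbf{(H3)}}] $\sigma_0$ and $y_0=(v_0,w_0)$ are Lipschitz,
$v_0,w_0\ge0$, and $f_*(y_0)\le\sigma_0\le f^*(y_0)$.
\end{itemize}
\end{hypH}

\begin{hypU}
The values of $U$ are nonempty compact subsets of a fixed interval $[-m,m]$. The mapping
$U$ is measurable in $t$ and Hausdorff--Lipschitz in $(x,\sigma,y)$, uniformly in $t$.
\end{hypU}

\begin{hypq}
The function $q$ is bounded, measurable in $t$, and Lipschitz in $(x,\sigma,y,u)$,
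uniformly in $t$.
\end{hypq}

These assumptions strengthen those of \cite{TC} by asking for uniform bounds and for
Lipschitz dependence on $x$. The letter $C$ denotes constants that depend only on
$\Omega$, $T$, and the bounds and Lipschitz constants above. We always have
$0\le\kappa\le1$.

It is convenient to parametrize the constraint. For $p=(t,x,\sigma,y)$ and
$\theta\in[0,1]$ let
\[
u_\theta(p):=(1-\theta)\min U(p)+\theta\max U(p),\quad
B(p,\theta):=F(\sigma,y)u_\theta(p),\quad
\cL(p,\theta):=q_U^{**}(p,u_\theta(p)).
\]

\begin{lemma}
The functions $B$ and $\cL$ are bounded, measurable in $t$, and Lipschitz in the other
variables, uniformly in $t$. Moreover, $B$ is affine and $\cL$ is convex in $\theta$.
\end{lemma}

\begin{proof}
The functions $\min U$ and $\max U$ inherit the regularity of $U$. For $u\in\co U(p)$,
\[
q_U^{**}(p,u)=\sup_{a\in\R}\Big[au+\min_{u'\in U(p)}\big(q(p,u')-au'\big)\Big].
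\]
Let $k$ be the Lipschitz constant of $q$. For $a\ge k$ the minimum is attained at
$\max U(p)$, so the bracket is nonincreasing in $a$. Likewise it is nondecreasing for
$a\le-k$. Hence the supremum may be taken over $|a|\le k$, and the claims follow.
\end{proof}

\begin{definition}
A $\kappa$-solution is a triple $(\sigma,y,\theta)$, with $\theta:Q(T)\to[0,1]$
measurable, $y\in\cW^2$, and $\sigma\in\cW$ (only $\sigma\in W^{1,2}(0,T;H)$ if
$\kappa=0$), that satisfies \eqref{1.1}--\eqref{1.3} with $u=u_\theta(t,x,\sigma,y)$.
Its cost is $J^{**}=\int_{Q(T)}\cL(t,x,\sigma,y,\theta)$. We denote by
$\cR_\kappa\subset C(\overline{Q(T)};\R^2)\times\R$ the set of all resulting pairs
$(y,J^{**})$, and by $\cV_\kappa$ the infimum of $J^{**}$.
\end{definition}

Thus $\cV_\kappa$ is the value of $(RP_\kappa)$, and $\cV_\kappa\le\inf(P_\kappa)$.
By \cite[Theorem 2.2]{TC},
\[
\cV_\kappa=\min(RP_\kappa)=\inf(P_\kappa)\qquad\text{for all small }\kappa>0.
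\]
This transfers our statements on $\cV_\kappa$ to the nonconvex problem. It is not used in
the proofs.

The Neumann heat kernel $K(t,x,x')$ is symmetric and satisfies the classical bound
(see, e.g., \cite{Mora})
\[
K+\sqrt t\,|\nabla_xK|\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)},\qquad 0<t\le T.
\]
Consequently,
\begin{equation}\label{heat}
\begin{gathered}
|K(t,x,\cdot)|_{W^{1,1}(\Omega)}\le Ct^{-1/2},\qquad
|\nabla e^{t\Delta}\varphi|_\infty\le Ct^{-1/2}|\varphi|_\infty,\\
|\nabla e^{t\Delta}\varphi|_\infty+\sqrt t\,|\Delta e^{t\Delta}\varphi|_\infty
\le C|\nabla\varphi|_\infty .
\end{gathered}
\end{equation}
Set
\[
\cT f(t):=\int_0^te^{(t-\tau)\Delta}f(\tau)\,d\tau,\qquad
\cY:=\{e^{t\Delta}y_0+\cT f;\ |f|_\infty\le|G|_\infty\}.
\]
The set $\cY$ is convex, bounded in $\cW^2$, and compact in
$C(\overline{Q(T)};\R^2)$, and by \eqref{heat}
\begin{equation}\label{Y}
|y(t,x)-y(t',x')|\le C\big(|x-x'|+|t-t'|^{1/2}\big),\qquad y\in\cY.
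\end{equation}

We turn to the limit problem. A pair $(x,\eta)$ is called \emph{regular} if
$\eta=y(\cdot,x)$ for some $y\in\cY$ and $\eta=(\eta_1,\eta_2)\in W^{1,2}(0,T;\R^2)$.
For each $y\in\cY$ the pair $(x,y(\cdot,x))$ is regular for a.e.\ $x$. A
\emph{cell control} is a measurable function $\Theta:(0,T)\times\R^N\to[0,1]$ that is
periodic in $z\in\R^N$ with respect to some lattice of full rank. The corresponding
\emph{pattern} $\Sigma=\Sigma[x,\eta,\Theta]$ is the periodic strong solution of
\begin{equation}\label{cell}
\Sigma_t-(\lambda(\eta_1))_t-\Delta_z\Sigma+\partial I_\eta(\Sigma)\ni
B(t,x,\Sigma,\eta,\Theta),\qquad\Sigma(0,z)=\sigma_0(x).
\end{equation}
Here $x$ is a parameter. We write $\langle\cdot\rangle$ for the mean in $z$ and define
$\cA(x,\eta)$ as the closed convex hull in $Z:=L^2(0,T;\R^2)\times\R$ of the points
\begin{equation}\label{out}
\Big(\langle G(\Sigma,\eta)\rangle,\
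\int_0^T\langle\cL(t,x,\Sigma,\eta,\Theta)\rangle\,dt\Big),
\end{equation}
where $\Theta$ runs over all cell controls, with all lattices.

\begin{definition}
A triple $(y,\gamma,c)$ with $y\in\cY$ and $(\gamma,c)\in L^2(\Omega;Z)$ is feasible if
\[
y=e^{t\Delta}y_0+\cT\gamma,\qquad
(\gamma(\cdot,x),c(x))\in\cA(x,y(\cdot,x))\quad\text{for a.e. }x\in\Omega.
\]
Problem $(P_*)$ is to minimize $\int_\Omega c\,dx$ over feasible triples. Its value is
$\cV_*$, and $\cR_*$ is the set of all pairs $(y,\int_\Omega c\,dx)$.
For $0\le d\le N$, $\cV^{(d)}$ is the value obtained when only periodic cell controls
on $\R^d$, regarded as functions of $z_1,\dots,z_d$, are admitted in \eqref{out}.
\end{definition}

In particular, $\cV_*=\cV^{(N)}\le\dots\le\cV^{(0)}\le\cV_0\le\inf(P_0)$. Under
Hypotheses (H), (U), and (q) we prove the following results.

\begin{theorem}\label{T1}
The set $\cR_*$ is nonempty and compact, so that $(P_*)$ has a solution. For
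$0<\kappa\le1$,
\begin{equation}\label{rate}
\haus(\cR_\kappa,\cR_*)\le C\kappa^{1/4},\qquad\text{and hence}\qquad
|\cV_\kappa-\cV_*|\le C\kappa^{1/4}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Fix all data except $q$.
\begin{itemize}
\item[$(i)$] If all solutions of \eqref{1.1}--\eqref{1.4} with $\kappa=0$ have the same
state $(\sigma,y)$, then $\cV_*=\cV_0=\inf(P_0)$ for every $q$ satisfying \textup{(q)}.
\item[$(ii)$] Otherwise there is a function $q$ satisfying \textup{(q)} and independent
of $u$ such that $\lim_{\kappa\downarrow0}\cV_\kappa=\cV_*<\cV_0\le\inf(P_0)$.
\end{itemize}
\end{theorem}

All these values are Lipschitz in $q$ for the supremum norm. The strict inequality in
$(ii)$ therefore persists under small perturbations of the cost.

\begin{theorem}\label{T3}
For a $\kappa$-solution with $\kappa>0$ put
$\mathcal D:=\kappa\int_{Q(T)}|\nabla\sigma|^2$. Then
\[
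\mathcal D\le C,\qquad \cV_0\le J^{**}+C(\mathcal D+\kappa)^{1/4}.
\]
In particular, if $\cV_*<\cV_0$, then along every family of $\kappa$-solutions with
$J^{**}-\cV_\kappa\to0$ the norm $|\nabla\sigma|_{L^2(Q(T))}$ is of exact order
$\kappa^{-1/2}$ as $\kappa\downarrow0$.
\end{theorem}

\begin{theorem}\label{T4}
Let $T=1$ and let $\Omega$ be as above.
\begin{itemize}
\item[$(i)$] There are data and $c_0>0$ such that
$\cV_\kappa-\cV_*\ge c_0\kappa^{1/4}|\ln\kappa|^{-2}$ for all small $\kappa>0$. If $q$ is
allowed to depend on $\kappa$, with uniform bounds in \textup{(q)}, the logarithm can be
omitted.
\item[$(ii)$] For each $1\le d\le N$ there are data independent of $x$ such that
$\cV^{(d)}<\cV^{(d-1)}$.
\end{itemize}
\end{theorem}

\section{Properties of the solution operators}

We first recall the solvability of the double obstacle problem
\begin{equation}\label{obs}
s_t-\kappa\Delta s+\xi=b,\qquad\xi\in\partial I_{[\alpha,\beta]}(s),\qquad s(0)=s_0,
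\end{equation}
where $\alpha\le\beta$ belong to $\cW$, $b\in L^2(Q(T))$, and $s_0\in H^1(\Omega)$ lies
between $\alpha(0)$ and $\beta(0)$. Replace $\xi$ by
$\mu^{-1}[(s-\beta)^+-(\alpha-s)^+]$ and test with the positive and the negative part of
this function. This gives, uniformly in $\mu>0$,
\begin{equation}\label{xi}
|\xi|_{L^2}\le|b-\alpha_t+\kappa\Delta\alpha|_{L^2}+|b-\beta_t+\kappa\Delta\beta|_{L^2}.
\end{equation}
The usual monotonicity argument then yields a unique strong solution of \eqref{obs}, and
it satisfies \eqref{xi}. Solutions with different right-hand sides obey
$|s_1(t)-s_2(t)|_H\le\int_0^t|b_1-b_2|_H$. By Picard iteration, $b$ may therefore
depend on $s$ in a Lipschitz way. The same holds on a torus, so patterns are well
defined. Being limits of these approximations, they depend measurably on parameters.

Taking $\alpha=f_*(y)$, $\beta=f^*(y)$, and $b=(\lambda(v))_t+B$ in \eqref{xi}, and using
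\eqref{Y}, we see that the selection $\xi\in\partial I_y(\sigma)$ of any
$\kappa$-solution satisfies
\begin{equation}\label{xi2}
|\xi|_{L^2(Q(T))}\le C,\qquad 0\le\kappa\le1.
\end{equation}

The next lemma localizes a truncation argument that is standard for hysteresis
(cf.\ \cite{AM,TA2}). It requires no boundary condition and no regularity of the obstacles.

\begin{lemma}\label{Lcomp}
Let $D\subset\R^N$ be a cube, $\eps>0$, and $0\le t_0<t_1\le T$. Let $s_1,s_2$ be strong
solutions of
$\partial_ts_i-\eps^2\Delta s_i+\partial I_{[\alpha_i,\beta_i]}(s_i)\ni b_i$ in
$(t_0,t_1)\times D$. Suppose that $|\alpha_1-\alpha_2|$, $|\beta_1-\beta_2|$, and
$|s_1(t_0)-s_2(t_0)|$ are at most $\delta$, that $|s_1-s_2|\le M$, and that
$|b_1-b_2|\le k|s_1-s_2|+\delta$. Then
\[
|s_1-s_2|\le e^{(k+1)T}\big(\delta+2NMe^{-\dist(x,\partial D)/\eps}\big).
\]
For bounded solutions on all of $\R^N$ the last term can be dropped.
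\end{lemma}

\begin{proof}
Let $d_1,\dots,d_{2N}$ be the distances to the faces of $D$ and
\[
\Phi:=e^{(k+1)(t-t_0)}\Big(\delta+M\sum_je^{-d_j(x)/\eps}\Big).
\]
Then $\Phi_t-\eps^2\Delta\Phi\ge k\Phi+\delta$, and $\rho:=(s_1-s_2-\Phi)^+$ vanishes on
the parabolic boundary. Where $\rho>0$ we have $s_1-s_2>\delta$, hence $s_1>\alpha_1$ and
$s_2<\beta_2$, and the selections satisfy $\xi_1\ge0\ge\xi_2$. Testing with $\rho$ gives
$\frac{d}{dt}\int_D\rho^2\le2k\int_D\rho^2$, so $\rho=0$. Now exchange the indices. For
the last statement let $D$ increase to $\R^N$.
\end{proof}

\begin{lemma}\label{Lpat}
For regular pairs $(x,\eta)$, $(x',\eta')$ and any cell control $\Theta$,
\begin{gather}
\big|\Sigma[x,\eta,\Theta]-\Sigma[x',\eta',\Theta]\big|(t,z)\le
C\big(|x-x'|+\max_{[0,t]}|\eta-\eta'|\big),\label{lip}\\
\big|\Sigma[x,\eta,\Theta](t,z)-\Sigma[x,\eta,\Theta](t',z')\big|\le
C\big(|z-z'|+|t-t'|^{1/2}\big).\label{hol}
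\end{gather}
\end{lemma}

\begin{proof}
The function $S:=\Sigma-\lambda(\eta_1)$ solves
$S_t-\Delta S+\partial I_{[\alpha,\beta]}(S)\ni b$ with
\begin{equation}\label{ab}
\alpha=f_*(\eta)-\lambda(\eta_1),\qquad\beta=f^*(\eta)-\lambda(\eta_1),
\end{equation}
and $b=B(t,x,S+\lambda(\eta_1),\eta,\Theta)$. Thus \eqref{lip} follows from
Lemma \ref{Lcomp}.

Now regard $b$ as a given bounded function, and let $p_t-\Delta p=b$, $p(t_0)=0$. Then
$|\nabla p|\le C$ and $|p|\le C(t-t_0)$. The function $S-p$ solves the obstacle problem with
zero right-hand side and obstacles $\alpha-p$, $\beta-p$. Take $t_0=0$ and compare
$S-p$ with its translates in $z$. Lemma \ref{Lcomp} gives $|\nabla S|\le C$.

For arbitrary $t_0$, the function $e^{(t-t_0)\Delta_z}S(t_0)$ solves the obstacle problem
with zero right-hand side and the constant obstacles $\alpha(t_0)$, $\beta(t_0)$. By
\eqref{Y} and Lemma \ref{Lcomp} it differs from $S-p$ by at most $C\sqrt{t-t_0}$. By the
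gradient bound it differs from $S(t_0)$ by at most $C\sqrt{t-t_0}$. This proves \eqref{hol}.
\end{proof}

\begin{lemma}\label{Lex}
$(i)$ For $\kappa>0$, every measurable $\theta:Q(T)\to[0,1]$ is the control of a
$\kappa$-solution.

$(ii)$ Let $\Theta:Q(T)\times\R^N\to[0,1]$ be measurable and periodic in $z$ with respect
to a fixed lattice. There is a unique $y\in\cY$ such that
\[
y=e^{t\Delta}y_0+\cT\langle G(\Sigma,y)\rangle,\qquad
\Sigma(\cdot,x,\cdot):=\Sigma[x,y(\cdot,x),\Theta(\cdot,x,\cdot)].
\]
The same is true on every interval $[0,t]$, $t\le T$.
\end{lemma}

We call $(\Sigma,y)$ the \emph{two-scale solution} with control $\Theta$. Through
\eqref{out} it defines a feasible triple. If $\Theta$ does not depend on $z$, it is the
unique $0$-solution with this control.

\begin{proof}
$(i)$ For $y\in\cY$ let $\sigma[y]$ solve \eqref{1.1} with right-hand side
$B(t,x,\sigma,y,\theta)$. By \eqref{xi}, these functions are bounded in $\cW$ for fixed
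$\kappa$, and so are relatively compact in $L^2(Q(T))$. If $y_n\to y$ in $\cY$, we can
pass to the limit in the inclusion along subsequences, since the obstacles converge
uniformly, the states strongly, and the selections weakly. By uniqueness,
$\sigma[y_n]\to\sigma[y]$ in $L^2(Q(T))$. Schauder's theorem now applies to the map
$y\mapsto e^{t\Delta}y_0+\cT G(\sigma[y],y)$ on $\cY$.

$(ii)$ The right-hand side defines a map of $\cY$ into itself. By \eqref{lip}, the uniform
distance between two images up to time $t$ is at most $C$ times the integral over
$\tau\in(0,t)$ of the uniform distance between the arguments up to time $\tau$. Some power
of the map is therefore a contraction.
\end{proof}

In the rest of this section $\kappa>0$ and
\[
\eps:=\kappa^{1/2},\qquad\ell:=\kappa^{1/4},\qquad\text{so that }\eps/\ell=\ell.
\]
Let $D_j$ be those open cubes of the grid $\ell\mathbb Z^N$ that lie in $\Omega$. For a
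function $f$ on $\Omega$, let $\cM f$ be equal to the mean of $f$ over $D_j$ on each $D_j$,
and to zero elsewhere. The uncovered part of $\Omega$ lies in a boundary strip of width
$\sqrt N\ell$. Poincar\'e's inequality in the cubes and the trace inequality in the strip give
$|\varphi-\cM\varphi|_{L^1}\le C\ell|\varphi|_{W^{1,1}}$. We apply this to
$\varphi=K(t,x,\cdot)$. Since $\cM$ is symmetric, \eqref{heat} yields
\begin{equation}\label{avg}
|\cT(f-\cM f)|_\infty\le C\ell|f|_\infty,\qquad f\in L^\infty(Q(T)).
\end{equation}

\begin{lemma}\label{Lloc}
Let $(\sigma,y,\theta)$ be a $\kappa$-solution, $\bar y\in\cY$, and
$E(t):=\max_{[0,t]\times\overline\Omega}|y-\bar y|$. Let $\bar x\in D_j$ and
$\eta=\bar y(\cdot,\bar x)$ form a regular pair, and let $\Theta$ be a cell control with
$\theta(t,x)=\Theta(t,x/\eps)$ for $x\in D_j$. Put
$\Sigma^\eps(t,x):=\Sigma[\bar x,\eta,\Theta](t,x/\eps)$. Then for a.e.\ $t$
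\[
\ell^{-N}\!\int_{D_j}\!\Big(|G(\sigma,y)-G(\Sigma^\eps,\eta)|
+|\cL(t,x,\sigma,y,\theta)-\cL(t,\bar x,\Sigma^\eps,\eta,\theta)|\Big)dx\le C(E(t)+\ell).
\]
\end{lemma}

\begin{proof}
Let $r\in\cW$ solve $r_t-\kappa\Delta r=\kappa\Delta\lambda(v)$, $r(0)=0$. By
\eqref{heat} and \eqref{Y},
\[
|r(t)|_\infty\le C\kappa\int_0^t(\kappa(t-\tau))^{-1/2}\,d\tau\le C\eps .
\]
The function $s_1:=\sigma-\lambda(v)-r$ solves the obstacle problem with diffusivity
$\eps^2$, right-hand side $B(t,x,\sigma,y,\theta)$, and obstacles
$f_*(y)-\lambda(v)-r$, $f^*(y)-\lambda(v)-r$. In $D_j$, the function
$s_2:=\Sigma^\eps-\lambda(\eta_1)$ solves it with right-hand side
$B(t,\bar x,\Sigma^\eps,\eta,\theta)$ and obstacles \eqref{ab}. On $(0,t)\times D_j$ we have
$|y-\eta|\le E(t)+C\ell$. So Lemma \ref{Lcomp} applies with $\delta=C(E(t)+\ell)$ and gives
\[
|\sigma-\Sigma^\eps|(t,x)\le C\big(E(t)+\ell+e^{-\dist(x,\partial D_j)/\eps}\big).
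\]
The mean of the exponential over $D_j$ is at most $2N\eps/\ell=2N\ell$. It remains to use
the Lipschitz continuity of $G$ and $\cL$.
\end{proof}

The last lemma replaces mixtures by single elements. It rests on Banaszczyk's theorem
\cite{Ban}: \emph{if a symmetric convex body $\mathcal K$ in a Euclidean space has standard
Gaussian measure at least $1/2$, then any finite family of vectors $f_i$ of norm at most
one admits signs such that $\sum_i\pm f_i\in5\mathcal K$.} The passage from signs to
selections is the halving argument of discrepancy theory, cf.\ \cite{LSV}.

\begin{lemma}\label{Lbal}
For each $j$, let $W_j$ be a subset of the ball of radius $M$ in $C^{1/2}([0,T];\R^3)$, and
let $\bar a_j$ belong to its closed convex hull in $L^2(0,T;\R^3)$. Then there are
$a_j\in W_j$ such that
\[
\Big|\cT\sum_j(a_j-\bar a_j)\mathbf 1_{D_j}\Big|_\infty\le CM\ell .
\]
\end{lemma}

\begin{proof}
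Let $X:=H^3=H\times H\times H$ if $N=2,3$, and let $X$ be the dual of
$H^1(\Omega;\R^3)$ if $N=1$. Consider the Hilbert space $\mathcal H:=W^{2/5,2}(0,T;X)$. We have
\begin{equation}\label{small}
|a\mathbf 1_{D_j}|_{\mathcal H}\le CM\ell,\qquad a\in W_j.
\end{equation}
Indeed, $|\mathbf 1_{D_j}|_H=\ell^{N/2}\le\ell$ for $N\ge2$, while
$H^1(\Omega)\subset L^\infty(\Omega)$ for $N=1$.

We claim that $\cT$ is bounded from $\mathcal H$ to $C^{1/20}(\overline{Q(T)};\R^3)$. By
Sobolev's embedding, $\mathcal H\subset L^{10}(0,T;X)$. With $A:=1-\Delta$, the operators
$A^{4/5}e^{t\Delta}$ and $(e^{\tau\Delta}-1)A^{4/5}e^{t\Delta}$ have norms on $X$ at most
$Ct^{-4/5}$ and $C\tau^{1/20}t^{-17/20}$, respectively. Since $17/20<9/10$, H\"older's
inequality gives
\[
|A^{4/5}(\cT f(t)-\cT f(t'))|_X\le C|t-t'|^{1/20}|f|_{L^{10}(0,T;X)}.
\]
The norm $|A^{4/5}\cdot|_X$ dominates that of $W^{8/5,2}(\Omega)$ if $N=2,3$, and that of
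$W^{3/5,2}(\Omega)$ if $N=1$. In both cases it dominates the norm of
$C^{1/10}(\overline\Omega)$. The claim follows.

Let $f_i$ be finitely many elements of the unit ball of $\mathcal H$, and let $\mathfrak g$
be a standard Gaussian vector in their span. The Gaussian field $\cT\mathfrak g$ vanishes at
$t=0$. By the claim, its increments have standard deviation at most
$C(|t-t'|+|x-x'|)^{1/20}$. Dudley's entropy bound gives
$\mathbb E|\cT\mathfrak g|_\infty\le C_1$, with $C_1$ depending only on $\Omega$ and $T$. The
body $\{f;\ |\cT f|_\infty\le2C_1\}$ in the span thus has Gaussian measure at least $1/2$.
Hence there are signs with
\begin{equation}\label{signs}
\Big|\cT\sum_i\pm f_i\Big|_\infty\le10C_1,
\end{equation}
however many $f_i$ there are.

Up to an arbitrarily small error, we may assume that each $\bar a_j$ is the average of a
list of $2^n$ elements of $W_j$, with repetitions allowed and the same $n$ for all $j$.
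Split each list into pairs $(a,a')$ and keep one member of every pair. The $j$th average
changes by $2^{-n}\sum\pm(a-a')$, where the signs record the choices. Apply \eqref{signs}
and \eqref{small} to the vectors $(a-a')\mathbf 1_{D_j}$, for all pairs and all $j$ at once.
We find choices for which the image under $\cT$ of the total change is at most
$C2^{-n}M\ell$. Repeat this until each list has one element. The errors sum to at most
$CM\ell$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
The set $\cR_*$ is nonempty by Lemma \ref{Lex}. Let $(y_n,\gamma_n,c_n)$ be feasible.
Along a subsequence, $y_n\to y$ in $\cY$ and $(\gamma_n,c_n)\to(\gamma,c)$ weakly in
$L^2(\Omega;Z)$, so $y=e^{t\Delta}y_0+\cT\gamma$. By \eqref{lip}, for a.e.\ $x$ the distance from
$(\gamma_n(\cdot,x),c_n(x))$ to the closed convex set $\cA(x,y(\cdot,x))$ is at most
$C|y_n-y|_\infty$. Mazur's lemma shows that $(y,\gamma,c)$ is feasible. Thus
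$\cR_*$ is compact.

\emph{From $\cR_\kappa$ to $\cR_*$.} Let $(\sigma,y,\theta)$ be a $\kappa$-solution. Define
$\Theta_j(t,z):=\theta(t,\eps z)$ for $z\in\eps^{-1}D_j$ and extend it periodically, with
this cube as a period cell. Put $\Theta(t,x,z):=\Theta_j(t,z)$ for $x\in D_j$, and
$\Theta:=0$ for the remaining $x$. Let $(\bar y,\gamma,c)$ be the feasible triple given
by the two-scale solution with this control, and let $E$ be as in Lemma \ref{Lloc}.

Means over $\eps^{-1}D_j$ are now means over a period. We apply Lemma \ref{Lloc} for a.e.\
$\bar x\in D_j$ and average in $\bar x$. Since the uncovered set has measure at most $C\ell$,
we obtain
\[
|\cM(G(\sigma,y)-\gamma)(t)|_\infty\le C(E(t)+\ell),\qquad
\Big|J^{**}-\int_\Omega c\Big|\le C(E(T)+\ell).
\]
As $y-\bar y=\cT(G(\sigma,y)-\gamma)$, the first inequality and \eqref{avg} give
\begin{equation}\label{gron}
E(t)\le C\ell+C\int_0^tE(\tau)\,d\tau .
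\end{equation}
Therefore $|y-\bar y|_\infty+|J^{**}-\int_\Omega c|\le C\ell$.

\emph{From $\cR_*$ to $\cR_\kappa$.} Let $(\bar y,\gamma,c)$ be feasible, and let
$(\bar\gamma_j,\bar c_j)\in Z$ be the mean of $(\gamma,c)$ over $D_j$. Define $W_j\subset Z$
as the set of all points \eqref{out} in which $\langle\cdot\rangle$ is replaced by the mean
over the window $\eps^{-1}D_j$. Here $\Theta$ is any cell control, and the regular pair is
any $(\bar x,\bar y(\cdot,\bar x))$ with $\bar x\in D_j$.

A translate of a pattern is a pattern. By Fubini's theorem, a mean over a period is an average
of window means of translates. Hence $\cA(\bar x,\bar y(\cdot,\bar x))\subset\overline{\co}\,W_j$
for a.e.\ $\bar x\in D_j$, and so $(\bar\gamma_j,\bar c_j)\in\overline{\co}\,W_j$.

Regard the last component of an element of $Z$ as a constant function of $t$. By \eqref{Y}
and \eqref{hol}, the sets $W_j$ are bounded by $C$ in $C^{1/2}([0,T];\R^3)$.
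Lemma \ref{Lbal} provides $(\gamma_j,c_j)\in W_j$ such that
\begin{equation}\label{sel}
\Big|\cT\sum_j(\gamma_j-\bar\gamma_j)\mathbf 1_{D_j}\Big|_\infty
+\Big|\sum_j\ell^N(c_j-\bar c_j)\Big|\le C\ell .
\end{equation}
For the second term we used $\int_\Omega\cT f(T)=\int_{Q(T)}f$.

Let $\bar x_j$ and $\Theta_j$ generate $(\gamma_j,c_j)$. Put
$\theta(t,x):=\Theta_j(t,x/\eps)$ on $D_j$ and $\theta:=0$ elsewhere, and take a
$\kappa$-solution $(\sigma,y,\theta)$. Then
\[
y-\bar y=\cT(1-\cM)(G(\sigma,y)-\gamma)
+\cT\Big(\cM G(\sigma,y)-\sum_j\gamma_j\mathbf 1_{D_j}\Big)
+\cT\sum_j(\gamma_j-\bar\gamma_j)\mathbf 1_{D_j}.
\]
The three terms are estimated by \eqref{avg}, Lemma \ref{Lloc}, and \eqref{sel},
respectively. We arrive at \eqref{gron} again, so $|y-\bar y|_\infty\le C\ell$. Now
Lemma \ref{Lloc} gives $|J^{**}-\sum_j\ell^Nc_j|\le C\ell$, and \eqref{sel} gives
$|J^{**}-\int_\Omega c|\le C\ell$. Since $\ell=\kappa^{1/4}$, this proves \eqref{rate}.
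\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $b^-$ and $b^+$ be the minimum and the maximum of $F(\sigma,y)u$ over
$u\in U(t,x,\sigma,y)$. The function $\tilde B:=(1-\theta)b^-+\theta b^+$ has the same
regularity as $B$, so Lemmas \ref{Lpat} and \ref{Lex} hold for it. The two
parametrizations generate the same states: replace $\theta$ by $1-\theta$ where $F<0$.
In this proof all controls refer to $\tilde B$.

Let $(\sigma^\pm,y^\pm)$ be the $0$-solutions with $\theta\equiv1$ and $\theta\equiv0$,
respectively. Both solve the original system \eqref{1.1}--\eqref{1.4}. Consider the
inclusion
\begin{equation}\label{star}
\sigma^-_t-(\lambda(v^-))_t+\partial I_{y^-}(\sigma^-)\ni b^+(t,x,\sigma^-,y^-).
\end{equation}

\emph{Case 1: \eqref{star} holds a.e.\ in $Q(T)$.} The left-hand side is then an interval
containing $b^-$ and $b^+$. So for a.e.\ $x$ every pattern at $(x,y^-(\cdot,x))$ equals
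$\sigma^-(\cdot,x)$. Let $(y,\gamma,c)$ be feasible. By \eqref{lip},
\[
|\gamma-G(\sigma^-,y^-)|(t,x)\le C\max_{[0,t]\times\overline\Omega}|y-y^-|\quad\text{a.e.},
\]
because this bound is preserved under taking closed convex hulls. Gronwall's lemma gives
$y=y^-$. In particular, all $0$-solutions have the state $(\sigma^-,y^-)$. Moreover,
\[
\int_\Omega c\ge\int_{Q(T)}\min\{q(t,x,\sigma^-,y^-,u);\ u\in U(t,x,\sigma^-,y^-)\}.
\]
A measurable selection of minimizers is admissible in $(P_0)$ and attains this bound.
Hence $\cV_*=\cV_0=\inf(P_0)$.

\emph{Case 2: \eqref{star} fails on a set of positive measure.} Then
$(\sigma^+,y^+)\ne(\sigma^-,y^-)$. It remains to construct the cost in $(ii)$.

\emph{Step 1: a nonconstant pattern of small amplitude.} Where $f_*(y^-)=f^*(y^-)$, the
left-hand side of \eqref{star} is $\R$. So the set where \eqref{star} fails has a density
point $(t_0,x_0)\in Q(T)$ at which $f^*(y^-)-f_*(y^-)=:2a>0$. For small $r$, let $\omega_r$ be
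the ball of radius $r$ about $x_0$ and $Q_r:=(t_0-r,t_0+r)\times\omega_r\subset Q(T)$. Put
$\Theta:=1$ if $(t,x)\in Q_r$ and $\sin z_1>0$, and $\Theta:=0$ otherwise.

Let $(\Sigma,y)$ be the two-scale solution. It equals $(\sigma^-,y^-)$ up to time $t_0-r$.
Since $\Theta$ does not depend on $x\in\omega_r$, Lemma \ref{Lpat} shows that $\Sigma$ has a
continuous version on $[0,T]\times\omega_r\times\R^N$. By \eqref{hol} and \eqref{Y} we can fix
$r$ so small that
\begin{equation}\label{osc}
\max_z\Sigma-\min_z\Sigma\le C\sqrt r<a<f^*(y)-f_*(y)\quad\text{on }Q_r .
\end{equation}

There is a point $(t_1,x_1)\in Q_r$ at which $\Sigma(t_1,x_1,\cdot)$ is not constant.
Otherwise $\Sigma$ would be independent of $z$ up to time $t_0+r$ for a.e.\ $x\in\Omega$.
The cell problem on $\{\sin z_1<0\}$ and uniqueness would then give
$(\Sigma,y)=(\sigma^-,y^-)$ up to that time. The cell problem on $\{\sin z_1>0\}$ would give
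\eqref{star} a.e.\ in $Q_r$, contrary to the choice of $(t_0,x_0)$.

Let $S:=\Sigma-\lambda(v)$, $\alpha:=f_*(y)-\lambda(v)$, and $\beta:=f^*(y)-\lambda(v)$. By
\eqref{osc}, the range of $S(t_1,x_1,\cdot)$ is a nondegenerate proper closed subinterval of
$[\alpha,\beta](t_1,x_1)$. Choose $s_1$ in its interior and
$s_2\in(\alpha,\beta)(t_1,x_1)$ outside it. For $t>t_1$ redefine $\Theta$ to be identically
$0$ if $s_2>s_1$, and identically $1$ if $s_2<s_1$. We keep the notation for the new
two-scale solution. It is unchanged up to time $t_1$ and is still continuous for
$x\in\omega_r$.

\emph{Step 2: the cost.} Take a smooth $\zeta\ge0$ with $\zeta(0)>0$ and small support, and a
function $\chi$ with
\[
\chi''(s)=\zeta(s-s_2)-\zeta(s-s_1),\qquad\chi'(-\infty)=0.
\]
Then $\chi'$ has compact support and $\chi$ is bounded. Also $\chi'\le0$ if $s_2>s_1$, and
$\chi'\ge0$ if $s_2<s_1$. If the support of $\zeta$ is small enough, then by continuity there
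are $\delta>0$ and a neighborhood $O\subset Q_r$ of $(t_1,x_1)$ such that, for $(t,x)\in O$,
\begin{itemize}
\item $\supp\chi'\subset(\alpha(t,x)+\delta,\beta(t,x)-\delta)$;
\item $s_1$ is interior to the range of $S(t,x,\cdot)$, and $\zeta(S(t,x,\cdot)-s_2)\equiv0$.
\end{itemize}
Fix $\psi\in C_c^\infty(O\cap\{t>t_1\})$ with $\psi\ge0$, $\psi\not\equiv0$. For arguments
$\tilde\sigma$ and $\tilde y=(\tilde v,\tilde w)$ write $\tilde s:=\tilde\sigma-\lambda(\tilde v)$,
and define
\begin{align*}
q_0(t,x,\tilde\sigma,\tilde y)&:=\psi_t\,\chi(\tilde s)
+\psi\max_\pm\chi'(\tilde s)\,b^\pm(t,x,\tilde\sigma,\tilde y),\\
q&:=q_0+R\min\{|\tilde y-y(t,x)|,1\}.
\end{align*}
For every $R>0$ this function satisfies (q) and is independent of $u$, so $\cL=q$.

Along $(\Sigma,y)$ the last term of $q$ vanishes. On $\supp\psi$ the chosen control attains the
maximum in $q_0$, and $\chi'(S)=0$ on the contact sets. Testing \eqref{cell} with
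$\psi\chi'(S)$ therefore gives
\[
\cV_*\le\int_{Q(T)}\langle q\rangle
=\int_{Q(T)}\psi\,\langle\chi''(S)|\nabla_zS|^2\rangle
=-\int_{Q(T)}\psi\,\langle\zeta(S-s_1)|\nabla_zS|^2\rangle<0 .
\]
The inequality is strict because $s_1$ is interior to the range of $S(t,x,\cdot)$, so that a
primitive of $\sqrt{\zeta(\cdot-s_1)}$ composed with $S(t,x,\cdot)$ is not constant.

Now let $(\tilde\sigma,\tilde y)$ be the state of any $0$-solution. There is $\delta'>0$ such
that, if $|\tilde y-y|_\infty<\delta'$, its shifted obstacles are within $\delta$ of
$\alpha,\beta$. In that case $\psi\chi'(\tilde s)=0$ on its contact sets. Hence
$q_0\ge\partial_t(\psi\chi(\tilde s))$ a.e., and $J^{**}\ge0$. On the compact set
$\{\tilde y\in\cY;\ |\tilde y-y|_\infty\ge\delta'\}$ the integral of $\min\{|\tilde y-y|,1\}$
has a positive lower bound. As $q_0$ is bounded, $J^{**}\ge0$ holds there too if $R$ is large.
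Thus $\cV_0\ge0>\cV_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $s:=\sigma-\lambda(v)$, with obstacles $\alpha:=f_*(y)-\lambda(v)$ and
$\beta:=f^*(y)-\lambda(v)$. Then $s_t+\xi=B+\kappa\Delta\sigma$. Testing with $s$ and using
\eqref{xi2} and \eqref{Y}, we get $\mathcal D\le C$.

Put $\delta:=(\mathcal D+\kappa)^{1/2}$ and $\Pi:=e^{\kappa\Delta}$. Let
$(\hat\sigma,\hat y,\hat\theta)$ be the $0$-solution with $\hat\theta:=\Pi\theta$; all its
associated quantities carry a hat. We show that its cost is at most $J^{**}+C\sqrt\delta$.
With $\mathbf z(t,x):=(x,\sigma(t,x),y(t,x))$, define
\[
\omega(t,x):=\int_\Omega K(\kappa,x,x')\,|\mathbf z(t,x)-\mathbf z(t,x')|\,dx'.
\]
This function is bounded. By the Cauchy--Schwarz inequality and the spectral theorem,
$|\omega|_H^2\le2(\mathbf z-\Pi\mathbf z,\mathbf z)_H\le2\kappa|\nabla\mathbf z|_H^2$ and
$\kappa|\Delta\Pi\sigma|_H\le\sqrt\kappa\,|\nabla\sigma|_H$. Hence
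\begin{equation}\label{om}
|\omega|_{L^2(Q(T))}+\kappa|\Delta\Pi\sigma|_{L^2(Q(T))}\le C\delta,\qquad
|\omega|_{L^4(Q(T))}\le C\sqrt\delta .
\end{equation}
We have $|\Pi s-s|+|\Pi\alpha-\alpha|\le C\omega$. Since $B$ is affine and $\cL$ is convex in
$\theta$, also
\begin{equation}\label{jen}
|\Pi B-B(t,x,\sigma,y,\hat\theta)|\le C\omega,\qquad
\cL(t,x,\sigma,y,\hat\theta)\le\Pi\cL+C\omega,
\end{equation}
where $\Pi$ acts on the functions evaluated along $(\sigma,y,\theta)$.

Let $e:=\Pi s-\hat s$ and $E(t):=\max_{[0,t]\times\overline\Omega}|y-\hat y|$. Then
$|e(0)|_H\le C\delta$ and $|\sigma-\hat\sigma|\le|e|+C(E+\omega)$, and
\begin{equation}\label{eq-e}
|e_t+\Pi\xi-\hat\xi|\le C(|e|+E+\omega)+\kappa|\Delta\Pi\sigma| .
\end{equation}
Fix $t_1$. Up to this time the obstacles of $s$ and $\hat s$ differ by at most
$\mu:=CE(t_1)$. Let $\rho:=(e-\mu)^+$ and $\xi^-:=\max\{-\xi,0\}$. Since
$\hat s\ge\alpha-\mu$, we have $\rho\le s-\alpha+C\omega$. Since $\xi^-(s-\alpha)=0$, it
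follows that
\[
(\Pi\xi,\rho)_H\ge-\big(\xi^-,\Pi(s-\alpha)-(s-\alpha)+C\,\Pi\omega\big)_H
\ge-C|\xi|_H|\omega|_H .
\]
Where $\hat\xi>0$ we have $\hat s=\hat\beta\ge s-\mu$, and so $\rho\le C\omega$. Thus
$(\hat\xi,\rho)_H\le C|\hat\xi|_H|\omega|_H$. The function $(-e-\mu)^+$ is treated
symmetrically. Testing \eqref{eq-e} with these two functions and using \eqref{xi2} and
\eqref{om}, we obtain
\[
|e(t_1)|_H^2\le C\Big(\delta+E(t_1)^2+\int_0^{t_1}|e|_H^2\,d\tau\Big).
\]
As $E$ is nondecreasing, Gronwall's lemma gives $|e(t)|_H\le C(\sqrt\delta+E(t))$.

For $N\le3$ the operator $\cT$ maps $L^4(Q(T))$ to $L^\infty(Q(T))$, and the heat semigroup
at time $t$ maps $H$ to $L^\infty(\Omega)$ with norm at most $Ct^{-3/4}$. So \eqref{1.2} and
\eqref{om} give
\[
E(t)\le C\sqrt\delta+C\int_0^t(t-\tau)^{-3/4}E(\tau)\,d\tau .
\]
By the singular Gronwall lemma $E(T)\le C\sqrt\delta$, and then
$|\sigma-\hat\sigma|_{L^2(Q(T))}\le C\sqrt\delta$. Since $\Pi$ preserves integrals,
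\eqref{jen} yields
$\cV_0\le\int_{Q(T)}\cL(t,x,\hat\sigma,\hat y,\hat\theta)\le J^{**}+C\sqrt\delta$. The last
assertion of the theorem follows from this and Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
In both parts we take $\lambda=h=g=f_*=0$, $F=f^*=1$, $y_0=0$, $\sigma_0=1/2$, and write
$s:=\sigma-1/2$, $S:=\Sigma-1/2$.

$(i)$ Let $U:=\{-1/4,1/4\}$. All solutions and patterns satisfy $|s|\le t/4$, respectively
$|S|\le t/4$, so the obstacles are not reached. By \eqref{heat}, $|\nabla s|\le C/\eps$ with
$\eps=\sqrt\kappa$. For a bounded Lipschitz function $\varphi=\varphi(x_1)$ put
\[
q:=\big(t/4-|s|\big)+\big(t|\varphi|/4-\varphi s\big).
\]
Both brackets are nonnegative along solutions and patterns. For $\kappa=0$ they vanish if
$u=1/4$ on $\{\varphi\ge0\}$ and $u=-1/4$ elsewhere. Thus $\cV_*=\cV_0=0$.

Fix a cube $I\times D'\subset\Omega$, where $I$ is an interval of the $x_1$-axis. Suppose that
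$\varphi$ runs through one full period of a translate of $l\sin(x_1/l)$ on $I'\subset I$, with
$\kappa^{1/4}\le l\le2\kappa^{1/4}$. Take any $\kappa$-solution, $t\ge1/2$, and $x'\in D'$. If
$s(t,\cdot,x')$ has a zero in $I'$, then $|s|\le1/16$ on a subinterval of length at least
$\eps/C$, and the first bracket is at least $1/16$ there. Otherwise $\varphi s\le0$ on half
of $I'$, and the second bracket has integral at least $l^2/4\ge\eps/4$. Each such period
therefore contributes at least $\eps/C$ to $J^{**}$.

For $\varphi=\kappa^{1/4}\sin(x_1/\kappa^{1/4})$ and small $\kappa$, there are at least
$\kappa^{-1/4}/C$ periods in $I$. Hence $\cV_\kappa\ge\kappa^{1/4}/C$, and the bounds in (q)
are uniform.

To obtain a single cost, choose disjoint intervals $I_k\subset I$ of length $|I|/(2k^2)$,
$k\ge1$. On $I_k$ let $\varphi$ consist of as many full periods with $l=2^{-k}$ as fit,
each beginning and ending at a zero, and let $\varphi:=0$ elsewhere. This function is
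$1$-Lipschitz. For small $\kappa$, choose $k$ with $\kappa^{1/4}\le2^{-k}\le2\kappa^{1/4}$.
The periods in $I_k$ give
\[
\cV_\kappa\ge\frac{2^k\eps}{Ck^2}\ge c_0\kappa^{1/4}|\ln\kappa|^{-2}.
\]

$(ii)$ Let $U:=[-1/10,1/10]$ for $t<1/2$ and $U:=\{s\}$ for $t\ge1/2$. Every pattern satisfies
$|S|\le e^{1/2}/20$, so the obstacles are again not reached. For $t>1/2$ we have
$S_t=\Delta S+S$. With $\|\cdot\|^2:=\langle|\cdot|^2\rangle$, it follows that
\begin{equation}\label{conv}
\frac{d^2}{dt^2}\|S\|^2=4\|\Delta S+S\|^2,\qquad 1/2<t<1 .
\end{equation}

Put $a:=1/100$ and $\rho:=d-1/2$. We claim that there is $C_2$ such that every smooth periodic
function $S$ of $d-1$ variables satisfies
\begin{equation}\label{sph}
\|(S-\rho a)^+\|\le C_2\big(\|\Delta S+S\|+\|(-S-a)^+\|\big).
\end{equation}
For $d=1$ the function is constant and this is clear. For $d=2,3$, let $M$ denote the mean
over spheres of radius $r$ in $\R^{d-1}$. Its Fourier multiplier is $\mathrm j(r|k|)$, where
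$\mathrm j=\cos$ for $d=2$ and $\mathrm j$ is the Bessel function $J_0$ for $d=3$. Since
$\min\cos<-2/3$ and $\min J_0=-0.4027\ldots<-2/5$, we can fix $r$ with $\mathrm j(r)=-1/\rho$.
As $|\mathrm j'|\le1$, we have $|\mathrm j(r|k|)-\mathrm j(r)|\le r\,|1-|k|^2|$, and so
$\|MS+S/\rho\|\le r\|\Delta S+S\|$. Now
\[
S-\rho a=\rho\,(MS+S/\rho)+\rho\,M(-S-a),
\]
and $M$ is a positive contraction. This proves \eqref{sph}.

Take $\psi\in C_c^\infty(1/2,1)$ with $\psi\ge0$, $\psi\not\equiv0$, and set
\[
q:=2C_2^2\Big(\tfrac14\psi''(t)s^2+\psi(t)\big((-s-a)^+\big)^2\Big)
-\psi(t)\big((s-\rho a)^+\big)^2 .
\]
By \eqref{conv} and \eqref{sph}, every pattern in $d-1$ variables has nonnegative cost. Hence
$\cV^{(d-1)}\ge0$.

Finally, let $k_0,\dots,k_d\in\R^d$ be the vertices of a regular simplex with unit edges, and
\[
\Phi(z):=\frac1{d+1}\Big|\sum_{j=0}^de^{ik_j\cdot z}\Big|^2-1 .
\]
This periodic function describes stripes for $d=1$, hexagons for $d=2$, and a body-centered
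cubic pattern for $d=3$. It satisfies $\Delta\Phi=-\Phi$, $\Phi\ge-1$, and $\max\Phi=d$. The
function $S:=a\min\{2t,1\}\Phi$ is a pattern, because for $t<1/2$ its control is
$2a(1+t)\Phi$, of modulus at most $9a<1/10$. For $t\ge1/2$ it is stationary, $S\ge-a$, and
$\max S=da>\rho a$. Since $\int\psi''=0$, its cost is
$-\|(a\Phi-\rho a)^+\|^2\int\psi<0$. Using this pattern at every $x\in\Omega$, we obtain
$\cV^{(d)}<0\le\cV^{(d-1)}$.
\end{proof}

\end{document}
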